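\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\F}{\mathcal F}
\newcommand{\Z}{\mathcal Z}
\newcommand{\M}{\mathcal M}
\newcommand{\Proc}{\mathcal P}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\kHY}{\kappa_{\mathrm{HY}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Limits of Adaptive Learning under\\ Nonstationary Mixing Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sequential prediction with a bounded VC subgraph class, when the
marginal distributions drift by a total of $O(T^\alpha)$ in $T$ rounds and the
$\beta$-mixing coefficients are $O(k^{-r})$. The method of Hanneke and Yang for
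this problem is tuned to $\alpha$ and $r$, while for independent data it is known
that no tuning is needed. We show that under mixing there is a polynomial price for
not knowing these parameters, and we determine its exponent exactly. For an
arbitrary set of pairs $(\alpha,r)$, we give necessary and sufficient conditions for
one learner to achieve prescribed excess risk exponents at all of them. Adaptation
is free, up to logarithms, if $r\ge1/2$ is guaranteed. Below this threshold, even
the rates of Hanneke and Yang cannot all be achieved by one learner. Moreover, every
learner that adapts optimally to drift on independent data then has no polynomial
guarantee at all, even for identically distributed data.
\end{abstract}

\section{Introduction}

A learner watches a stream of data and must commit to a predictor before each point
arrives. Suppose that, in a classification problem, it sees a long run of unusual
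labels. If the distribution has changed, it should follow the run. If the run is a
fluctuation of a dependent process, the best classifier is what it was before, and
the learner should keep it. This article asks what it costs not to be told which
explanation applies.

Each explanation has its own literature. For stationary $\beta$-mixing processes,
rates of uniform convergence were proved by \citet{yu} and \citet{kv}, and more
recently by \citet{deb}, who treat general bracketing entropies and long-range
dependence. In that setting the learner need not know the mixing rate, since it may
use a constant fraction of the history whatever that rate is.

For independent data with drifting marginals, the learner has to choose how far back
to look. \citet{barve} and \citet{mohri} make this choice from a known bound on the
drift. \citet{mazzetto} showed that it can be made from the data at essentially no
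cost, and further adaptive methods are due to \citet{huang} and \citet{baby}. So in
this setting, too, no prior knowledge is needed.

Drift and mixing were combined by \citet{kuznetsov} and by \citet{hy}. The latter
prove that the cumulative excess risk is sublinear when the total drift is
$O(T^\alpha)$ and the mixing coefficients are $O(k^{-r})$, using a method that
depends on $\alpha$ and $r$. They ask for lower bounds, and whether knowledge of the
drift can be avoided. \citet{mazzetto} answered the second question for product
processes, for which it was posed. Under mixing, \citet{brockA,brockB} have since
obtained fast rates for weighted empirical risk minimization, leaving the
data-driven choice of weights as a separate problem. That drift and dependence can
imitate each other is an old observation, found in regression with correlated errors
\citep{opsomer}, in econometrics \citep{diebold}, and in the study of concept drift
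\citep{hinder}. We are not aware of an earlier result quantifying its effect on
learning.

The present work determines all the rates that one learner can achieve
simultaneously in the model of Hanneke and Yang. Apart from the limit imposed by each
class of processes separately, the only obstruction involves two classes: the drift
allowed in one may be mistaken for the dependence allowed in the other. Pairwise
obstructions to adaptation are familiar in the estimation of linear functionals
\citep{lepski,brown,cai}, where the usual price is logarithmic. Here it is
polynomial, and it can consume the entire exponent.

\subsection{Definitions and Summary of Main Result}

Let $\Z$ be a standard Borel space and $\F$ a class of measurable functions
$\Z\to[0,1]$ of pseudo-dimension $d<\infty$. As is customary, we assume that the
suprema below are measurable and that empirical minimizers exist and are chosen by a
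fixed measurable rule. For the lower bounds we also assume that there are
$z_+,z_-\in\Z$ with
\[
\{(f(z_+),f(z_-)):f\in\F\}=\{(0,1),(1,0)\}.
\]
This holds for the zero-one losses of any set of two or more binary classifiers.

The data are $Z_1,Z_2,\ldots$, with marginals $P_1,P_2,\ldots$. Write
$Pf=\int f\,dP$ and $\rho(P,Q)=\sup_{f\in\F}|Pf-Qf|$, and let $\Delta_1=0$ and
$\Delta_t=\rho(P_t,P_{t-1})$. For random elements $U,V$, let $\beta(U,V)$ be the
total variation distance between their joint law and the product of their laws, and
put $\beta_k=\sup_t\beta((Z_s)_{s\le t},(Z_s)_{s\ge t+k})$. For $\alpha\in[0,1)$ and
$r\in(0,\infty)$, denote by $\Proc(\alpha,r)$ the set of processes satisfying
\[
\sum_{t=1}^T\Delta_t=O(T^\alpha)\qquad\text{and}\qquad\beta_k=O(k^{-r}).
\]

A learner chooses $\hat f_t\in\F$ from $Z_1,\ldots,Z_{t-1}$, possibly with independent
randomization. Its excess risk at time $t$ can be measured on a fresh draw from
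$P_t$ or on the point $Z_t$ itself:
\[
e_t=\E[P_t\hat f_t]-\inf_{f\in\F}P_tf,\qquad
\tilde e_t=\E[\hat f_t(Z_t)]-\inf_{f\in\F}P_tf .
\]
The first is the usual generalization criterion. The second agrees with it for
product processes, but can be negative in general. We study both, through
\[
R_T=\sum_{t=1}^Te_t\qquad\text{and}\qquad R_T^+=\sum_{t=1}^T\max\{\tilde e_t,0\}.
\]
\citet{hy} state their theorem for $\sum_t\tilde e_t$. Their proof bounds $e_t$ and
$\tilde e_t$ round by round, and so shows that $R_T$ and $R_T^+$ are both
$O(T^{1-\kHY})$ on $\Proc(\alpha,r)$, where
\[
\kHY(\alpha,r)=(1-\alpha)\frac{r}{3+3r}.
\]
The distinction matters here. In the signed sum, the price of adaptation can be
cancelled by negative terms, as we explain in Section~\ref{sec:discussion}.

Fix any nonempty $\Theta\subseteq[0,1)\times(0,\infty)$ and any function
$\kappa:\Theta\to[0,\infty)$. Call $\kappa$ \emph{attainable for $R$} if a single
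learner has $R_T=O(T^{1-\kappa(\alpha,r)+\eta})$ for every $(\alpha,r)\in\Theta$,
every process in $\Proc(\alpha,r)$ and every $\eta>0$. The implied constant may
depend on the process and on $\eta$. Attainability for $R^+$ is defined in the same
way. Abbreviating $\kappa=\kappa(\alpha,r)$ and $\kappa'=\kappa(\alpha',r')$, consider
the following conditions, each imposed for all $(\alpha,r),(\alpha',r')\in\Theta$:
\begin{align}
\kappa&\le\kappa^*(\alpha,r):=(1-\alpha)\min\Big\{\frac13,\frac r{1+2r}\Big\},
 \tag{C0}\label{C0}\\
\min\{\kappa,\kappa'\}&\le(1-\alpha')\frac r{1+r},\tag{C1}\label{C1}\\
\min\{\kappa,\kappa'\}&\le r\,(1-\alpha'-\kappa').\tag{C2}\label{C2}
\end{align}
Note that \eqref{C2} implies \eqref{C1}.

Given $\kappa$ satisfying \eqref{C0}, we propose the following method. It works
separately in each \emph{epoch} $I=\{n+1,\ldots,2n\}$, where $n=2^\ell$, and predicts
arbitrarily until $\ell=3$. Within an epoch, $\sum_{s\le t}$ ranges over $s\in I$ only.

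The basic step is a cumulative variant of the comparison rule of \citet{lepski}.
Suppose we have $K\le\ell$ sequences $Q^i=(Q^i_t)_{t\in I}$ of probability measures,
each with a positive \emph{budget} $b^i_t$ that is nondecreasing in $t$. Put
$\tilde Q^K=Q^K$. For $i=K-1,\ldots,1$, say that $i$ \emph{overrules} at time $t$ if
\[
\sum_{s\le t}\rho(Q^i_s,\tilde Q^{i+1}_s)>(\ell+1)\,b^i_t .
\]
Set $\tilde Q^i_t=Q^i_t$ in that case, and $\tilde Q^i_t=\tilde Q^{i+1}_t$ otherwise.
We call $\tilde Q^1$ the \emph{merge} of the list.

For a window length $m\le n/4$, define
\[
\hat P_{t,m}=\frac1m\sum_{q=t-2m+1}^{t-m}\delta_{Z_q},\qquad
D_{t,m}=\rho(\hat P_{t,m},\hat P_{t-2m,m}).
\]
Let $\Theta_j=\{\theta\in\Theta:\kappa(\theta)\ge j/\ell\}$, and let $J\le\ell/3$ be the
largest integer with $\Theta_J\ne\emptyset$. For each \emph{level} $j=0,\ldots,J$, put
$B_j=n2^{-j}$ and
\begin{equation}\label{eq:g}
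g_j=\inf_{(\alpha',r')\in\Theta_j}n^{1-\alpha'}2^{-j}\quad\text{for $R$},\qquad
g_j=\inf_{(\alpha',r')\in\Theta_j}n^{1-\alpha'-\kappa'}\quad\text{for $R^+$}.
\end{equation}
Let $\M_j$ be the set of $m\in\{1,2,4,\ldots\}$ with $g_j/8\le m\le B_j/4$. It contains
$B_j/4$. The method has three steps.
\begin{enumerate}
\item For each $j$, let $\hat Q^j$ be the merge of the sequences
$(\hat P_{t,m})_{t\in I}$, $m\in\M_j$, listed by increasing $m$. The budget of window
$m$ is $3\sum_{s\le t}D_{s,m}+\ell^2B_j$, rounded up to a power of two.
\item Let $\hat Q$ be the merge of $\hat Q^0,\ldots,\hat Q^J$, where $\hat Q^j$ has the
constant budget $\ell^4B_j$.
\item Predict with $\hat f_t=\mathop{\rm argmin}_{f\in\F}\hat Q_tf$.
\end{enumerate}
This rule is deterministic, and $\hat f_t$ depends only on $Z_1,\ldots,Z_{t-1}$. Our
main result is that it attains every function that any learner attains.

\begin{theorem}\label{thm:main}
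The function $\kappa$ is attainable for $R$ if and only if \eqref{C0} and \eqref{C1}
hold. It is attainable for $R^+$ if and only if \eqref{C0} and \eqref{C2} hold. In
either case, the method above bounds the corresponding criterion by
$O(T^{1-\kappa(\alpha,r)}\log^5T)$ on $\Proc(\alpha,r)$, for every
$(\alpha,r)\in\Theta$.
\end{theorem}

Condition \eqref{C0} is the limit for a learner that knows the parameters. The price
of adaptation lies in the other two. For example, $\kappa^*(0,\frac1{10})=\frac1{12}$
and $\kappa^*(\frac9{10},1)=\frac1{30}$, and the values of $\kHY$ at these points are
$\frac1{33}$ and $\frac1{60}$. Yet every learner has exponent at most $\frac1{110}$ at
one of them. More generally, we have the following.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(i)] On $[0,1)\times[r_0,\infty)$, for either criterion, $\kappa^*$ is attainable
if $r_0\ge1/2$, and not even $\kHY$ is attainable if $r_0<1/2$.
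\item[(ii)] On $[0,1)\times\{r\}$, $\kappa^*$ is attainable for both criteria. On
$\{\alpha\}\times[r_0,\infty)$, it is always attainable for $R$, and it is attainable
for $R^+$ if and only if $r_0\ge1/4$.
\item[(iii)] On $[0,1)\times(0,\infty)$, the function
$\min\{\kappa^*,\frac23(1-\alpha)^2,\frac23r^2\}$ is attainable for both criteria. Every
attainable $\kappa$ has $\min\{\kappa(0,x),\kappa(1-x,1)\}\le x^2$ for $x\in(0,1]$,
although $\kappa^*\ge x/3$ at both points.
\end{enumerate}
\end{corollary}

Section~\ref{sec:proof} proves these statements. Section~\ref{sec:product} describes
what happens under mixing to learners that are designed for product processes.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We start with two tools. The first is the coupling lemma of \citet{berbee}, in its
iterated form \citep[see][]{dmr}.

\begin{lemma}\label{lem:berbee}
Let $U_1,\ldots,U_N$ take values in standard Borel spaces and satisfy
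$\beta((U_1,\ldots,U_{i-1}),U_i)\le\delta$ for all $i$. On an extension of the
probability space there are independent $U_1^*,\ldots,U_N^*$ such that $U_i^*$ has the
law of $U_i$ and $\P(U_i^*\ne U_i)\le\delta$.
\end{lemma}

The second is a uniform convergence bound whose exponent is known for stationary
processes \citep{yu,deb}. Appendix~\ref{app} proves it without stationarity.

\begin{lemma}\label{lem:uc}
If $\beta_k=O(k^{-r})$ and $\gamma=\min\{\frac12,\frac r{1+r}\}$, then
\[
u_m:=\sup_{t\ge0}\E\sup_{f\in\F}\Big|\frac1m\sum_{q=t+1}^{t+m}(f(Z_q)-P_qf)\Big|
=O\big(m^{-\gamma}\log(2m)\big).
\]
\end{lemma}

\subsection{Necessity}

The constructions use only $z_+$ and $z_-$, which we identify with $+1$ and $-1$. Then
$\hat f_t(z)=\ind[\hat y_t\ne z]$ for a label $\hat y_t\in\{\pm1\}$. If $\mu_t=\E Z_t$
has sign $y_t^*$, we have
\begin{equation}\label{eq:binary}
\Delta_t=\tfrac12|\mu_t-\mu_{t-1}|,\qquad e_t=|\mu_t|\,\P(\hat y_t\ne y_t^*),\qquad
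\tilde e_t=\E\big[\ind[\hat y_t\ne y_t^*]\,y_t^*Z_t\big].
\end{equation}
Here $\Delta_t$ equals the total variation distance, so the lower bounds hold for that
notion of drift as well.

Given $\lambda\in(0,1)$, divide each epoch into \emph{blocks} of length $k$, and make
the blocks \emph{active} independently with probability $p$, where
\[
k=2^{\lfloor\lambda\ell\rfloor},\qquad p=\tfrac14n^{-r\lambda}.
\]
(Time $1$ counts as an additional epoch with $n=1$.) Let $A_t$ indicate that the block
of $t$ is active. Suppose that the $Z_t$ are independent given $A=(A_t)$, and that the
conditional law of $Z_t$ depends on $A$ only through $A_t$. Then
\begin{equation}\label{eq:mix}
\beta_q\le q^{-r}\quad\text{for all }q .
\end{equation}
Indeed, $(Z_s)_{s\le t}$ and $(Z_s)_{s\ge t+q}$ are independent unless $t$ and $t+q$
share a block. In that case $q<k$, and they are independent given $A_t$, so their
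coefficient is at most $\beta(A_t,A_t)=2p(1-p)\le k^{-r}$.

To extract one infinite process from a random construction, we use Fatou's lemma in
this form: if $G_\ell\le1$ and $\limsup\E G_\ell>0$, then $\limsup G_\ell>0$ with
positive probability.

The next lemma is the central lower bound. With $A$ fixed, the active blocks are
drift. With $A$ random, they are dependence. We also add a perturbation, governed by
signs $\sigma_t$, that is invisible on average but punishes a learner for following an
active block on half of the rounds.

\begin{lemma}\label{lem:confound}
Let $r,\lambda>0$, $w\ge r\lambda$ and $\alpha'\in[0,1)$ satisfy $(1+r)\lambda<1$ and
$w+\lambda>1-\alpha'$. Suppose a learner has $R_T=o(T^{1-w})$ on every product process
with total drift $O(T^{\alpha'})$. Then on some process in $\Proc(0,r)$ it has
\[
\limsup_{T\to\infty}\frac{R_T}{T^{1-w}}>0\qquad\text{and}\qquad
\limsup_{T\to\infty}\frac{R^+_T}{T^{1-r\lambda}}>0 .
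\]
If $w=r\lambda$, this process is identically distributed.
\end{lemma}

\begin{proof}
In each epoch let $h=\frac18n^{r\lambda-w}$, so that $hp=n^{-w}/32$. For fixed $A$, let
$\P_A$ be the product process with means $-h+2h(A_t-p)$. Let $\P$ be the joint law when
$A$ is random. For fixed $\sigma\in\{\pm1\}^{\mathbb N}$, let $\P^\sigma$ be the law
obtained by drawing $A$, and then independent $Z_t$ with conditional means
\[
-h+\big(2h-\tfrac12\sigma_t\big)(A_t-p)\in[-1,1].
\]
Under $\P^\sigma$ we have $\mu_t=-h$. This is monotone in $t$, and constant if
$w=r\lambda$. By \eqref{eq:mix}, the process is in $\Proc(0,r)$. Moreover, the average
of $\P^\sigma$ over independent uniform signs $\sigma_t$ is exactly $\P$.

We first show that the learner must follow the active blocks. The variable
$N_\ell=(np)^{-1}\sum_{t\in I}A_t$ has mean $1$ and variance at most
$k/(np)\le4n^{(1+r)\lambda-1}$, which is summable over $\ell$. Thus $N_\ell\to1$ almost
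surely, and $(N_\ell)$ is uniformly integrable. In the means of $\P_A$, the monotone
part $-h-2hp$ contributes finite total drift, and each active block contributes at
most $2h$. So for almost every $A$, the active blocks of an epoch contribute
$O(hnp/k)=O(n^{1-w-\lambda})$. As $1-w-\lambda<\alpha'$, the total drift is
$O(T^{\alpha'})$, and the hypothesis applies to $\P_A$.

The means of $\P_A$ have sign $2A_t-1$ and magnitude at least $h/2$. Hence
\[
\sum_{t\in I}\P_A(\hat y_t\ne2A_t-1)=o(n^{1-w}/h)=o(np)\quad\text{for almost every }A .
\]
The terms with $A_t=1$ sum to at most $npN_\ell$, and the others to at most $n$. By
uniform integrability and bounded convergence, respectively,
\begin{equation}\label{eq:follow}
\sum_{t\in I}\P(\hat y_t=1,A_t=1)=(1-o(1))\,np,\qquad
\sum_{t\in I}\P(\hat y_t=1,A_t=0)=o(n).
\end{equation}

Now consider $\P^\sigma$, under which $y_t^*=-1$, and put
\[
\phi_t(\sigma)=\tfrac14\,\P^\sigma(\hat y_t=1,A_t=1)-\tfrac p2\,\P^\sigma(\hat y_t=1,A_t=0).
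\]
By \eqref{eq:binary}, $e_t\ge4h\phi_t$. If $\sigma_t=1$, then
$\E[-Z_t\mid A]=h+(\frac12-2h)(A_t-p)$. This is at least $\frac14$ when $A_t=1$ and at
least $-\frac p2$ when $A_t=0$. Since $Z_t$ and $\hat y_t$ are independent given $A$, we
obtain $\tilde e_t\ge\phi_t$ whenever $\sigma_t=1$. Therefore
\[
R_{2n}\ge4hnp\,G_\ell(\sigma),\qquad R^+_{2n}\ge np\,G_\ell(\sigma),\qquad
\text{where }G_\ell(\sigma)=\frac1{np}\sum_{t\in I:\,\sigma_t=1}\phi_t(\sigma)\le\frac14 .
\]
The value $\phi_t(\sigma)$ depends only on $\sigma_1,\ldots,\sigma_{t-1}$. So for uniform
$\sigma$, \eqref{eq:follow} gives $\E G_\ell\to\frac18$. Fatou's lemma supplies a
$\sigma$ with $\limsup G_\ell(\sigma)>0$.
\end{proof}

We also need a bound for a single class. Its case $r\ge1$ is the standard argument for
independent data \citep{barve,besbes}.

\begin{lemma}\label{lem:single}
If $c>\kappa^*(\alpha,r)$, then for every learner there is a process in
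$\Proc(\alpha,r)$ on which neither $R_T$ nor $R_T^+$ is $O(T^{1-c})$.
\end{lemma}

\begin{proof}
Choose $a>1-\alpha$ so close to $1-\alpha$ that $\chi=a\min\{\frac13,\frac r{1+2r}\}$
satisfies $\chi<c$ and $a-\chi<1$. Divide each epoch into segments of length
$m=2^{\lfloor(a-\chi)\ell\rfloor}$. Give each segment a sign, and write $\xi_t$ for the
sign of the segment of $t$. We define laws $\P^{\xi,\sigma}$ with $\mu_t=\xi_t\epsilon$,
where $\epsilon$ is a constant multiple of $n^{-\chi}$. The drift in an epoch is then
$O(\epsilon n/m)=O(n^{1-a})$, so the total drift is $O(T^\alpha)$. Let $\P$ denote the
joint law when all the signs in $\xi$ and $\sigma$ are independent and uniform.

If $r\ge1$, take the product process with $\epsilon=\frac14n^{-\chi}$, which does not
depend on $\sigma$. Here $m\le n^{2\chi}$. Flipping the sign of one segment gives a law at
Kullback--Leibler divergence at most $3m\epsilon^2\le\frac3{16}$, and hence at total
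variation distance at most $\frac12$. So $\P(\hat y_t\ne\xi_t)\ge\frac14$.

If $r<1$, use blocks with $\lambda=a/(1+2r)$, so that $\chi=r\lambda$ and
$a-\chi=(1+r)\lambda$. Give $Z_t$ the conditional mean
$\frac12\xi_t\big(A_t-\sigma_t(A_t-p)\big)$. Then $\epsilon=p/2$, and \eqref{eq:mix}
applies. After averaging over $\sigma$, the conditional mean is $\frac12\xi_tA_t$. A
segment contains an active block with probability at most $pm/k\le\frac12$, and given
that it contains none, the data are independent of its sign. Again
$\P(\hat y_t\ne\xi_t)\ge\frac14$.

In both cases, under $\P^{\xi,\sigma}$ the point $Z_t$ is independent of the past when
$\sigma_t=1$, and then $\tilde e_t=e_t$. Thus $R_{2n}$ and $R_{2n}^+$ are at least
$\epsilon nG_\ell$, where
$G_\ell=\frac1n\sum_{t\in I:\sigma_t=1}\P^{\xi,\sigma}(\hat y_t\ne\xi_t)\le1$. The $t$-th
probability does not depend on $\sigma_t$, so $\E G_\ell\ge\frac18$. Fatou's lemma
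finishes the proof.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main}]
Lemma~\ref{lem:single} gives \eqref{C0} for both criteria. Fix two points of $\Theta$ and
let $x=\min\{\kappa,\kappa'\}$. By \eqref{C0}, any $\lambda<x/r$ satisfies
$(1+r)\lambda<1$. Note also that $\Proc(0,r)\subseteq\Proc(\alpha,r)$, and that
$\Proc(\alpha',r')$ contains every product process with total drift $O(T^{\alpha'})$.

Suppose a learner attains $\kappa$ for $R$ and \eqref{C1} fails. Choose $\lambda$ with
$\frac{1-\alpha'}{1+r}<\lambda<\frac xr$, and let $w=r\lambda$. Since $w<\kappa'$,
Lemma~\ref{lem:confound} applies. Since $w<\kappa$, its conclusion is a contradiction.

Suppose a learner attains $\kappa$ for $R^+$ and \eqref{C2} fails. Choose $\lambda$ with
$1-\alpha'-\kappa'<\lambda<x/r$; it is positive by \eqref{C0}. Then choose $w$ with
$\max\{r\lambda,1-\alpha'-\lambda\}<w<\kappa'$. Lemma~\ref{lem:confound} applies, because
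$R_T=R_T^+$ for product processes. Since $r\lambda<\kappa$, we again have a
contradiction.
\end{proof}

\subsection{Sufficiency}

The method relies on the observable quantity $D_{t,m}$ to certify the accuracy of
window $m$. The certificate is valid if the window is short enough for the drift and
long enough for the dependence. The pairwise conditions say that one minimum length,
of order $g_j$, suits all the classes in $\Theta_j$ in both respects.

For a sequence $Q$ of measures, put $L_t(Q)=\sum_{s\le t}\rho(Q_s,P_s)$ and
$L(Q)=L_{2n}(Q)$. The first lemma holds for every realization of the data.

\begin{lemma}\label{lem:merge}
In a merge, define the \emph{overdraft} $X^i=\max_{t\in I}(L_t(Q^i)-b^i_t)_+$. Fix any
index $i^*$, and let
\[
H=3\Big((\ell+2)\,b^{i^*}_{2n}+\sum_{i\le i^*}X^i\Big).
\]
Then $L(\tilde Q^1)\le H$. If some $i<i^*$ overrules at time $t$, then $b^i_t\le H$.
\end{lemma}

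\begin{proof}
If $i^*<K$, consider the last time at which $i^*$ does not overrule. It shows that
$\sum_{t\in I}\rho(Q_t^{i^*},\tilde Q_t^{i^*})\le(\ell+1)b^{i^*}_{2n}$. If there is no
such time, or if $i^*=K$, this sum is zero. Thus
$L(\tilde Q^{i^*})\le(\ell+2)b^{i^*}_{2n}+X^{i^*}$.

If $i<i^*$ overrules at $t$, the triangle inequality gives
$(\ell+1)b^i_t<L_t(Q^i)+L(\tilde Q^{i+1})$. Since $L_t(Q^i)\le b^i_t+X^i$, we have
\begin{equation}\label{eq:overrule}
\ell\,b^i_t\le X^i+L(\tilde Q^{i+1}).
\end{equation}
Taking the last such $t$, we get
\[
L(\tilde Q^i)\le L_t(Q^i)+L(\tilde Q^{i+1})\le(1+1/\ell)\big(X^i+L(\tilde Q^{i+1})\big).
\]
The resulting bound is trivial if $i$ never overrules. Iterating it and using
$(1+1/\ell)^\ell<3$, we find that $L(\tilde Q^1)\le H$ and that the right side of
\eqref{eq:overrule} is at most $H$.
\end{proof}

Slow mixing does not give strong tail bounds, but Lemma~\ref{lem:merge} only requires
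control of expected overdrafts. This comes from the next lemma.

\begin{lemma}\label{lem:conc}
Let $k$ divide $n$. For $t\in I$, let $Y_t\in[0,1]$ be a function of
$Z_{t-k+1},\ldots,Z_t$, and put $S_t=\sum_{s\le t}Y_s$. There is a random $U\ge0$ with
$\E U\le n\beta_k+6$ such that
\[
|S_t-\E S_t|\le\tfrac12\E S_t+12k\ell+U\quad\text{for all }t\in I .
\]
\end{lemma}

\begin{proof}
Cut $(Y_t)$ into consecutive vectors of length $k$, and sort these into three classes
by their index modulo $3$. Vectors in the same class depend on data more than $k$
apart. Apply Lemma~\ref{lem:berbee} to each class, obtaining variables $Y_t^*$ with
$\E\sum_t|Y_t-Y_t^*|\le n\beta_k$.

For one class and one $t$, the sum $S$ of its variables $Y_s^*$ with $s\le t$ is a sum of
independent terms in $[0,k]$. By Bernstein's inequality, with probability at least
$1-2e^{-2\ell}$,
\[
|S-\E S|\le\sqrt{4k\ell\,\E S}+2k\ell\le\tfrac12\E S+4k\ell .
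\]
The event $\Omega$ that one of these $3n$ inequalities fails has probability at most
$6/n$. Take $U=\sum_t|Y_t-Y_t^*|+n\ind_\Omega$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:main}]
Fix $(\alpha,r)\in\Theta$ and a process in $\Proc(\alpha,r)$. Implied constants may
depend on these and on $d$, but not on $n,j,m,t$. It is enough to show that every
sufficiently late epoch contributes $O(\ell^5n^{1-\kappa})$. Put
$j^*=\lfloor\kappa\ell\rfloor$, so that $(\alpha,r)\in\Theta_j$ for $j\le j^*$, and
$n^{1-\kappa}\le B_{j^*}\le2n^{1-\kappa}$. The first three steps apply to both choices
in \eqref{eq:g}.

\emph{Step 1: a single window.}
Let $W_{t,m}=\rho(\hat P_{t,m},P_t)$ and $v_{t,m}=\sum_{q=t-4m+2}^t\Delta_q$. Then
$\sum_{t\in I}v_{t,m}=O(mn^\alpha)$, and
\begin{equation}\label{eq:window}
\E D_{t,m}\le2u_m+v_{t,m},\qquad \E W_{t,m}\le\E D_{t,m}+\beta_m+v_{t,m}.
\end{equation}
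The first bound is the triangle inequality. For the second, let $P'$ be a copy of
$\hat P_{t-2m,m}$ independent of the data. The two windows are more than $m$ apart, so
Jensen's inequality and the definition of $\beta_m$ give
\[
\E\rho(\hat P_{t,m},\E P')\le\E\rho(\hat P_{t,m},P')\le\E D_{t,m}+\beta_m .
\]
It remains to note that $\rho(\E P',P_t)\le v_{t,m}$.

\emph{Step 2: a single level.}
Fix $j\le j^*$ and let $x=j/\ell$. For $(\alpha',r')\in\Theta_j$ we have
$x\le\min\{\kappa,\kappa'\}$. Hence \eqref{C1} gives $x/r\le1-\alpha'-x$, and \eqref{C2}
gives $x/r\le1-\alpha'-\kappa'$. For the corresponding choice in \eqref{eq:g}, it
follows that $2^{j/r}\le g_j\le n^{1-\alpha}2^{-j}$. In particular,
\begin{equation}\label{eq:safe}
n\beta_m=O(B_j)\quad\text{for every }m\ge g_j/8 .
\end{equation}
Let $m^*$ be the largest power of two not exceeding $\frac14n^{1-\alpha}2^{-j}$. For
large $n$ it is at least $1$, because $x\le(1-\alpha)/3$, and it belongs to $\M_j$. For
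$m\le m^*$ we have $\sum_tv_{t,m}=O(B_j)$. Since
$x\le\kappa^*(\alpha,r)=(1-\alpha)\gamma/(1+\gamma)$, Lemma~\ref{lem:uc} gives
$u_{m^*}=O(\ell2^{-j})$. So by \eqref{eq:window} and \eqref{eq:safe}, for all $t\in I$
and all $m\in\M_j$ with $m\le m^*$,
\begin{equation}\label{eq:means}
\E\sum_{s\le t}W_{s,m}\le\E\sum_{s\le t}D_{s,m}+O(B_j),\qquad
\E\sum_{s\in I}D_{s,m^*}=O(\ell B_j).
\end{equation}

For each such $m$, apply Lemma~\ref{lem:conc} with $k=B_j\ge4m$ to $(W_{t,m})$ and to
$(D_{t,m})$. Call the resulting variables $U_m$ and $U_m'$, and let
$\bar U=\sum_m(U_m+U_m')$. We have $B_j\ge n^{1-\kappa}$, and $r(1-\kappa)\ge\kappa$ by
\eqref{C0}. Therefore
\begin{equation}\label{eq:long}
n\beta_{B_j}=O(n^{1-\kappa}),
\end{equation}
and so $\E\bar U=O(\ell n^{1-\kappa})$. This bound has the exponent of the target level
$j^*$, even if $j$ is much smaller.

Using the upper deviation bound for $W$, then \eqref{eq:means}, and then the lower
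deviation bound for $D$, we obtain
\[
\sum_{s\le t}W_{s,m}\le3\sum_{s\le t}D_{s,m}+O(\ell B_j)+U_m+3U_m' .
\]
For large $n$, the overdraft of window $m$ is therefore at most $U_m+3U_m'$. Likewise
$\sum_{s\in I}D_{s,m^*}\le O(\ell B_j)+\bar U$, so the final budget of $m^*$ is at most
$3\ell^2B_j+6\bar U$. Lemma~\ref{lem:merge} now gives, for large $n$,
\begin{equation}\label{eq:level}
L(\hat Q^j)\le\ell^4B_j+O(\ell)\,\bar U .
\end{equation}

\emph{Step 3: the bound on $R$.}
By \eqref{eq:level}, in the second merge each level $j\le j^*$ has expected overdraft
$O(\ell^2n^{1-\kappa})$. Let $H$ be the quantity of Lemma~\ref{lem:merge} for this merge
and the level $j^*$. Then $\E H=O(\ell^5n^{1-\kappa})$. As $\hat f_t$ minimizes
$\hat Q_tf$,
\begin{equation}\label{eq:R}
\sum_{t\in I}e_t\le2\,\E L(\hat Q)\le2\,\E H=O(\ell^5n^{1-\kappa}).
\end{equation}

\emph{Step 4: the bound on $R^+$.}
Now use the second choice in \eqref{eq:g}, for which $g_j$ is nondecreasing in $j$. Let
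$j_t$ be the level selected at time $t$: the first that overrules, or $J$ if none does.
Let $m_t\in\M_{j_t}$ be the window selected in the same way within that level. We claim
that
\begin{equation}\label{eq:used}
n\beta_{m_t}=O(H)\quad\text{for all }t\in I .
\end{equation}
If $j_t\ge j^*$, then $m_t\ge g_{j^*}/8$, and the claim follows from \eqref{eq:safe} and
$B_{j^*}\le H$. If $j_t<j^*$, then $j_t$ overrules, so $B_{j_t}\le H$ by
Lemma~\ref{lem:merge}, and we apply \eqref{eq:safe} at level $j_t$.

Next, $m_t$ seldom changes. Each budget takes $O(\ell)$ values, and while it is constant
the indicator of overruling is nondecreasing in $t$. There are $O(\ell^2)$ such
indicators, so $m_t$ changes $O(\ell^3)$ times. Put $k=B_{j^*}$. For all but
$O(\ell^3k)$ times $t\in I$, we then have $t-3k\in I$ and $m_t=m_{t-3k}$.

Let $f_{t,m}$ be the minimizer of $\hat P_{t,m}f$, and let
$V_{t,m}=f_{t,m}(Z_t)-P_tf_{t,m}\in[-1,1]$. Then $\tilde e_t-e_t=\E V_{t,m_t}$, and
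$|\E V_{t,m}|\le\beta_m$ for each fixed $m$. For $t-3k\in I$ we have
\[
\big|\E\big[\ind[m_{t-3k}=m]\,V_{t,m}\big]\big|\le\P(m_{t-3k}=m)\,\beta_m+2\beta_k .
\]
Indeed, if $m\ge k$, the indicator and $f_{t,m}$ are determined by
$Z_1,\ldots,Z_{t-k}$, so the left side is at most $\beta_k$. If $m<k$, then $V_{t,m}$ is
determined by data after time $t-2k$, so its covariance with the indicator is at most
$2\beta_k$ in absolute value. Summing over $m$ and $t$, and using \eqref{eq:long} and
\eqref{eq:used},
\[
\sum_{t\in I}|\tilde e_t-e_t|\le O(\ell^3k)+\E\sum_{t\in I}\beta_{m_t}+2\ell n\beta_k
=O(\ell^5n^{1-\kappa}).
\]
Together with \eqref{eq:R}, this completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Under \eqref{C0}, the right side of \eqref{C2} is at least $\frac23r(1-\alpha')$. This is
at least $\kappa'$ if $r\ge\frac12$, and it is always at least
$\frac23\min\{r^2,(1-\alpha')^2\}$. This proves the positive claims in (i) and (iii). The
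negative claim in (iii) follows from \eqref{C1}. If $r_0<\frac12$, then $\kHY$ violates
\eqref{C1} for $(\alpha,r)=(0,r_0)$, any $\alpha'>\frac23$, and any $r'$ so large that
$\frac{r'}{1+r'}>\frac{3r_0}{1+r_0}$.

For (ii), note that $\kappa^*(\alpha,r)\le(1-\alpha)\frac r{1+r}$. This gives \eqref{C2}
when $r'=r$, and \eqref{C1} when $\alpha'=\alpha$. When $\alpha'=\alpha$, condition
\eqref{C2} is most restrictive for $r'\ge1$. There it reads
$\min\{\frac13,\frac r{1+2r}\}\le\frac23r$, which is equivalent to $r\ge\frac14$.
\end{proof}

\section{Product Processes}\label{sec:product}

The hypothesis of Lemma~\ref{lem:confound} involves only independent data, so it applies
to methods that were designed without regard to mixing. Call a learner
\emph{drift-adaptive} if, for all $\alpha\in[0,1)$ and $\eta>0$, it has
$R_T=O(T^{(2+\alpha)/3+\eta})$ on every product process with total drift $O(T^\alpha)$.
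Any learner that matches Theorem~2 of \citet{hy} up to logarithmic factors, without
knowing the drift, has this property. An example is the method of \citet{mazzetto}, run
with confidence parameter $1/t$ at time $t$.

\begin{theorem}\label{thm:product}
Some drift-adaptive learner attains $\kappa^*$ on $[0,1)\times[\frac12,\infty)$ for both
criteria. However, for every drift-adaptive learner, every $r<\frac12$ and every
$\eta>0$, there is an identically distributed process with $\beta_k\le k^{-r}$ on which
neither $R_T$ nor $R_T^+$ is $O(T^{1-\eta})$.
\end{theorem}

\begin{proof}
For the first claim, use our method for $R^+$ with $\kappa=\kappa^*$. By
Corollary~\ref{cor}(i) and \eqref{eq:R} it bounds both criteria, and the case $r=1$ shows
that it is drift-adaptive. For the second, choose $\lambda>0$ with $r\lambda<\eta$ and
$(1+r)\lambda<1$, and let $w=r\lambda$. Since $r<\frac12$, there is an $\alpha'$ with
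$3r\lambda<1-\alpha'<(1+r)\lambda$. Then $w<(1-\alpha')/3$, so Lemma~\ref{lem:confound}
applies. Its process satisfies \eqref{eq:mix}.
\end{proof}

\subsection{Arbitrary Sublinear Drift}

Suppose we ask only for sublinear excess risk, but on all product processes with
sublinear drift. Then the conflict extends to geometrically mixing processes. The proof
is a diagonal argument, of the kind used for impossibility results about ergodic
processes \citep[e.g.,][]{nobel}.

\begin{theorem}\label{thm:consistency}
Suppose a learner has $R_T=o(T)$ on every product process with
$\sum_{t=1}^T\Delta_t=o(T)$. Then it has $\limsup R_T/T>0$ on some stationary process
with geometrically decaying $\beta_k$. It also has $\limsup R_T^+/T>0$ on some
identically distributed process with geometrically decaying $\beta_k$.
\end{theorem}

\begin{proof}
Let $\pi$ be the law on $\{\pm1\}$ with $\pi(1)=\frac14$. Consider the chain $(\xi_t)$
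that starts from $\pi$ and, at each step, is redrawn from $\pi$ with probability $1/k$
and otherwise stays in place. Given $\xi$, let the $Z_t$ be independent with means
$\xi_t/4$. Call the joint law $\Q_k$. The process $(Z_t)$ is stationary, with mean
$-\frac18$ and $\beta_q\le(1-1/k)^q$. We claim that for some $k$,
\begin{equation}\label{eq:fooled}
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\Q_k(\hat y_t=1)>0 .
\end{equation}

Suppose not. We choose times $1=T_0<T_1<\cdots$, and let $\P$ be the law of the same
construction with redraw probability $1/k$ at times in $(T_{k-1},T_k]$. Once $T_{k-1}$ is
fixed, the law of $(\xi_t,Z_t)_{t\le T_k}$ has a density with respect to $\Q_k$ that is
bounded independently of $T_k$. This is because $\Q_k$ charges each of the finitely many
paths up to $T_{k-1}$, and the later transitions agree. So we can choose $T_k$ with
$\sum_{t=1}^{T_k}\P(\hat y_t=1)\le T_k/8$. Since $\P(\xi_t=1)=\frac14$, this gives
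$\sum_{t=1}^{T_k}\P(\hat y_t\ne\xi_t)\ge T_k/8$. Given $\xi$, the data form a product
process with $R_T=\frac14\sum_{t=1}^T\P(\hat y_t\ne\xi_t\mid\xi)$. Its drift is $o(T)$
almost surely, by the strong law of large numbers for the independent redraws. Fatou's
lemma now contradicts the hypothesis.

By \eqref{eq:binary}, the claim \eqref{eq:fooled} proves the first assertion. For the
second, change the conditional means under $\Q_k$ to
$\frac14\xi_t-\sigma_t(\frac14\xi_t+\frac18)$. The marginals and the bound on $\beta_q$ are
unchanged, and averaging over uniform $\sigma$ recovers $\Q_k$. When $\sigma_t=1$, the
point $Z_t$ is independent of the past, so $\tilde e_t$ is $\frac18$ times the probability
that $\hat y_t=1$. This probability does not depend on $\sigma_t$. Thus \eqref{eq:fooled}
and Fatou's lemma yield the required $\sigma$.
\end{proof}

\section{Discussion and Open Problems}\label{sec:discussion}

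The pairwise conditions are not necessary for the signed sum $\sum_t\tilde e_t$. To see
this, let a randomized learner run exponential weights \citep{cbl} over the predictors
$f_{t,m}$ in each epoch. Its expected regret is $O(\sqrt{n\log\ell})$ on every data
sequence, so its signed sum over the epoch is at most
\[
\min_m\big\{2nu_m+n\beta_m+O(mn^\alpha)\big\}+O(\sqrt{n\log\ell})
=O(\ell\,n^{1-\kappa^*(\alpha,r)}).
\]
But this learner is drift-adaptive, so Theorem~\ref{thm:product} applies to it. For
$r<\frac12$, its small signed sum can conceal positive and negative parts that are both
nearly linear in $T$, and its predictors can generalize poorly to fresh data. The three
criteria are interchangeable in the analysis of \citet{hy}. Once the parameters are
unknown, they have three different sets of attainable rates.

Several questions remain. Theorem~\ref{thm:main} determines exponents, and we have not
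optimized the logarithmic factors or the dependence on $d$. The hard process in
Theorem~\ref{thm:product} is identically distributed but not stationary, and we do not
know whether a single stationary process can play its role. Finally, the argument just
given uses randomization, and it would be interesting to know which rates deterministic
learners can attain for the signed sum.

\appendix

\section{Proof of Lemma~\ref{lem:uc}}\label{app}

We combine blocking with the standard symmetrization, contraction and finite-class
inequalities \citep[see][]{blm}. Split the $m$ times into consecutive blocks of length
$k=\lceil m^{1/(1+r)}\rceil$, the last possibly shorter. We treat the odd blocks; the even
ones are handled identically. Lemma~\ref{lem:berbee} replaces them by independent blocks
of variables $Z_q^*$, changing the expected supremum of the unnormalized sum by at most
$m\beta_k$. Let $(Z_q^{**})$ be an independent copy of $(Z_q^*)$, and for the $i$-th odd
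block put
\[
\psi_i(f)=\sum_{q\text{ in block }i}\big(f(Z_q^*)-f(Z_q^{**})\big)\in[-k,k].
\]
By symmetrization, it suffices to bound
$\Gamma=\E\sup_f|\sum_i\varepsilon_i\psi_i(f)|$, where the $\varepsilon_i$ are independent
uniform signs. Since $|\mathrm{Cov}(f(Z_s),f(Z_{s+q}))|\le\beta_q$, every $f$ satisfies
\[
\sum_i\E\psi_i(f)^2\le\nu:=2m\Big(1+2\sum_{q=1}^{k-1}\beta_q\Big).
\]
The map $x\mapsto x^2$ is $2k$-Lipschitz on $[-k,k]$, so symmetrization and contraction
give $\E\sup_f\sum_i\psi_i(f)^2\le\nu+8k\Gamma$.

Condition on the at most $2m$ sample points. By Sauer's lemma, the indicators
$\ind[f(z)\le i/m]$, for these points $z$ and $1\le i\le m$, form at most
$N=(2m^2+1)^d$ patterns. Two functions with the same pattern differ by at most $1/m$ at
each point. Choosing one function per pattern, the finite-class inequality and Jensen's
inequality yield
\[
\Gamma\le2+\sqrt{2\ln(2N)\,(\nu+8k\Gamma)},\qquad\text{so}\qquad
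\Gamma=O\big(\sqrt{\nu\log(2m)}+k\log(2m)\big).
\]
If $r<1$, then $\nu=O(mk^{1-r})=O(m^{2/(1+r)})$. If $r\ge1$, then $\nu=O(m\log(2m))$. In
both cases $k$ and $m\beta_k$ are $O(m^{1-\gamma})$. Hence
$\Gamma+m\beta_k=O(m^{1-\gamma}\log(2m))$, uniformly in the starting time. Dividing by $m$
proves the lemma.

\end{document}
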